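# Bridge backward sampling around hard obstacles: three particles suffice, two may not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional particle filter with bridge backward sampling (CPF-BBS) is intended for finely discretised path integral models on long time intervals. It has been applied to models with hard obstacles, where the potentials vanish and existing mixing bounds for backward sampling do not apply. We determine how many particles are needed in this situation, for planar Brownian dynamics confined to a bounded domain. With three particles, including the reference, the spectral gap is bounded below uniformly in the horizon and the step size, in every Lipschitz domain. With two particles in a polygon, this holds if and only if every angle exceeds 90°. Otherwise the gap is, for fine discretisations, exponentially small in the horizon. On raster maps, two particles fail and every larger number works. Even when the two-particle gap is uniform, the worst-case mixing time is at least linear in the horizon.

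## 1. Introduction

The conditional particle filter (CPF) of Andrieu et al. (2010) is a Markov transition on paths which leaves a Feynman–Kac distribution invariant. In its basic form, it typically needs a number of particles proportional to the time horizon (Andrieu et al., 2018). Backward sampling (Whiteley, 2010) removes this need. Under strong mixing, and with a sufficiently large but fixed number of particles, the mixing time is logarithmic in the horizon (Karjalainen et al., 2025; see also Lee et al., 2020). The strong mixing assumption keeps both the transition densities and the potentials away from zero.

Backward sampling degenerates for finely discretised diffusions. Karppinen et al. (2024) therefore introduced the CPF-BBS, which combines low-rate resampling with bridging over blocks of time steps. In their main application, an object moves on a map containing lakes, where the potential is zero. Such a potential is not weak, however small the time step. Particles born from a reference path near the shore die almost at once, and the resampling rate is unbounded. We ask whether the method remains stable around such obstacles, and how many particles this takes.

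The answer depends on the corners of the shoreline. Our contributions are as follows.

- With three particles, the CPF-BBS has a spectral gap uniform in horizon and step size, in every bounded planar Lipschitz domain (Theorem 1).
- With two particles in a polygon, the gap is uniform exactly when all angles exceed 90°. One right angle makes it exponentially small in the horizon (Theorems 1 and 2).
- Logarithmic mixing does not extend to hard obstacles. With two particles, the worst-case mixing time is at least linear in the horizon, in every such domain (Theorem 3).

We know of no earlier bound for a CPF with hard obstacles that is uniform in both horizon and step size. The continuous-time analyses of Arnaudon and Del Moral (2020) and Chopin et al. (2022) assume bounded killing rates. The resampling framework of Finke et al. (2026) concerns validity.

The closest probabilistic work is on the Fleming–Viot system, in which a Brownian particle that hits the boundary jumps onto another particle. The right angle appears in Bieniek et al. (2012, Theorem 3.1) and Atar et al. (2009), as the threshold for comparing the mean lifetime with the probability of reaching the interior. Kwaśnicki (2024) proved that two Fleming–Viot particles never die out, by showing that Lebesgue measure is invariant for their branching positions. We use a discrete version of his identity. The additional difficulty in a CPF is that dead particles also jump onto the reference, which is an arbitrary path and can draw them back to the shore.

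## 2. Preliminaries and notation

Let $D\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary. We call $D$ a *polygon* if $\partial D$ consists of finitely many segments. Holes and reflex angles are allowed, and angles are measured inside $D$. The *clearance* of $x$ is $\rho(x)=\operatorname{dist}(x,D^c)$. We write $\mathbb B(x,r)$ for a disc and $\mathcal U(E)$ for the uniform distribution on $E$.

Fix a block time $h>0$ and a constant $v\ge0$. There are $L\ge1$ blocks of $n$ steps each, so the step size is $\Delta=h/n$ and the last time is $T=nL$. Block $j$ runs from time $(j-1)n$ to time $jn$, and we call time $jn$ the $j$th *knot*. The model is
$$M_0=\mathcal U(D),\qquad M_k(\,\cdot\mid x)=N(x,\Delta I_2),\qquad G_k(x)=\mathbf 1_D(x)e^{-\Delta V_k(x)},$$
where the $V_k$ are measurable with values in $[0,v]$. The target is
$$\pi(x_{0:T})\propto M_0(x_0)G_0(x_0)\prod_{k=1}^TM_k(x_k\mid x_{k-1})G_k(x_k).$$

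Let $S$ be the random walk with these transitions, and let $\tau=\inf\{k\ge0:S_k\notin D\}$. The density of $S_k$ is $p_k(x,\cdot)$, and its density on $\{\tau>k\}$ is $q_k(x,\cdot)$. Both are symmetric.

The number of particles $N\ge2$ includes the reference. Positive constants $c,C,n_0$ may change from line to line. They depend on $D,h,v,N$ and any displayed arguments, but never on $n$, $L$, the $V_k$ or the reference.

## 3. The CPF-BBS with hard obstacles

We restate Algorithms 5, 7 and 8 of Karppinen et al. (2024). Killing resampling treats labels symmetrically, so the reference may be given label $0$.

**Algorithm 1** (Conditional killing resampling, with weights $g^{0:N-1}$ and $g^*=\max_ig^i$).

1. Independently for each $i$, set $\bar A^i=i$ with probability $g^i/g^*$, and otherwise draw $\bar A^i\sim\operatorname{Categ}(g^{0:N-1})$.
2. Set $J=j$ with probability $(1-g^j/g^*)/N$ for $j\ge1$, and $J=0$ with the remaining probability.
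3. The parent of particle $i\ge1$ is $A^i=\bar A^i$ if $i\ne J$, and $A^i=\bar A^0$ if $i=J$.

**Algorithm 2** (CPF-BBS, with reference $x_{0:T}\in D^{T+1}$).

1. *Forward pass.* Set $X^0_{0:T}=x_{0:T}$ and draw $X_0^i\sim M_0$ for $i\ge1$. For $k<T$, draw parents $A_k^i$ with weights $G_k(X^i_k)$, and draw $X^i_{k+1}\sim M_{k+1}(\,\cdot\mid X_k^{A_k^i})$.
2. Draw a label $B_L$ with probabilities proportional to $G_T(X_T^i)$, and set $\tilde X_T=X_T^{B_L}$.
3. *Bridge passes.* For $j=L,\ldots,1$, let $y=X_{jn}^{B_j}$ and run a second CPF on the times $(j-1)n,\dots,jn-1$. It starts from $X_{(j-1)n}^{0:N-1}$, and its reference is the forward ancestral line of $y$. Its particles move as Gaussian bridges to $y$. Their weights are $G_k(\cdot)\,p_n(z,y)^{1/n}$, where $z$ is the particle's ancestor at knot $j-1$.
4. Each bridge pass ends by drawing one particle according to its weight. Its ancestral line is the output $\tilde X$ on the block, and its label at knot $j-1$ is $B_{j-1}$.

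The resulting kernel $P$ on paths leaves $\pi$ invariant (Karppinen et al., 2024, Theorem 8). We say that a particle *dies* when it lands outside $D$. Three facts follow directly from Algorithm 1.

- **(R1)** Dead particles have no offspring.
- **(R2)** If the positive weights are within a factor $e^\epsilon$ of each other, the law of $A^{1:N-1}$ is at least $e^{-(N+1)\epsilon}$ times its law under the weights $\mathbf 1(g^i>0)$.
- **(R3)** Under weights in $\{0,1\}$, living particles are their own parents, and each assignment of living parents to the dead particles has probability at least $N^{-N}$. If $N=3$ and exactly one particle is dead, its parent is the reference with probability $2/3$.

Because $D$ is bounded, $c\le p_n\le C$ on $D\times D$. Thus (R2) applies in both passes with $\epsilon=C/n$.

## 4. The number of particles

Define the spectral gap by
$$\gamma=1-\sup\{\|Pf\|_{L^2(\pi)}:\ \pi(f)=0,\ \|f\|_{L^2(\pi)}=1\}.$$
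Every non-constant square-integrable path functional has integrated autocorrelation time at most $2/\gamma$.

**Theorem 1.** *In each of the following cases, $\gamma\ge c$ for all $L\ge1$ and $n\ge n_0$:*

*(i) $N=3$;*

*(ii) $N\ge3$, and $D$ is a polygon whose angles are all at least 90°;*

*(iii) $N=2$, and $D$ is a polygon whose angles all exceed 90°.*

**Theorem 2.** *Suppose that $N=2$ and that $D$ is a polygon with an angle of at most 90°. Then, for every $L$,*
$$e^{-CL}\le\liminf_{n\to\infty}\gamma\le\limsup_{n\to\infty}\gamma\le Ce^{-cL}.$$

A Lipschitz domain made of finitely many square cells always has a right angle, and no smaller angle. For such a map, the gap is uniform if and only if $N\ge3$.

The threshold has a simple heuristic explanation. Let the reference stay at distance $\epsilon$ from a vertex of angle $\theta$, and put $\alpha=180^\circ/\theta$. A particle born there typically lives for time $\epsilon^2$, and reaches the interior with probability of order $\epsilon^\alpha$. A single particle thus needs time $\epsilon^{2-\alpha}$ to escape when $\alpha>2$, and time $\log(1/\epsilon)$ when $\alpha=2$. With two non-reference particles, each can restart from the other, so a death no longer destroys all progress.

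**Theorem 3.** *Suppose that $N=2$. For every $L$ and every integer $1\le t\le cL$,*
$$\liminf_{n\to\infty}\ \sup_x\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\ge3/4.$$

Theorems 2 and 3 are proved in Appendix D.

**Remark 4.** For $N\le3$, the results also hold for systematic resampling with mean partition. Its offspring numbers are roundings of their means and sum to $N$, which determines their law when $N\le3$. Conditioning size-biases this law by the offspring number of the reference. Up to relabelling, (R1) and (R3) then hold, and (R2) holds with a factor $e^{-C\epsilon}$ for small $\epsilon$. The proofs use no other properties of the resampling.

## 5. Escape from the shore

Theorem 1 reduces to a property of the forward pass. Let $Y_k^i=X_k^{A_k^i}\in D$, for $i\ge1$, be the positions after resampling. We call $Y_k^{1:N-1}$ the *state*, and put $\Lambda_k=\max_{i\ge1}\rho(Y_k^i)$.

**Assumption 5.** There is $\epsilon_0>0$ such that, when $V_k\equiv0$ and $n\ge n_0$, every reference sequence in $D$ and every initial state satisfy
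$$\mathbb P(\Lambda_k\ge\epsilon_0\text{ for some }k\le n/2)\ge\epsilon_0 .$$

**Proposition 6.** *Assumption 5 implies that $\gamma\ge c$ for all $L\ge1$ and $n\ge n_0$.*

**Proposition 7.** *Assumption 5 holds in the three cases of Theorem 1.*

The proof of Proposition 6, in Appendix B, has to allow for the fact that a bridge to a point near the shore rarely survives. The output can therefore leave the reference reliably only at knots with good clearance. This one-sided constraint resembles that of the East model (Aldous and Diaconis, 2002), and our variance decomposition is in the spirit of work on constrained spin systems (Cancrini et al., 2008).

Proposition 7 is proved in Appendix C. For $N=3$ we use an induction over spatial scales, with two alternatives at each scale. If particles born from the reference often live long, the reference itself helps them to escape. If they do not, the two other particles behave like a Fleming–Viot pair and escape on their own.

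## 6. Discussion

The target mixes uniformly along the time axis in every Lipschitz domain (Lemma 9). The failure in Theorem 2 is therefore caused by the algorithm, and one more particle removes it. The paths responsible have very small stationary probability, so the theorem concerns worst-case behaviour.

Our constants are not explicit and depend on $N$. We treat Brownian dynamics, whereas the movement model of Karppinen et al. (2024) has integrated dynamics. Planarity is used in Lemma 13.

We do not know whether every $N\ge4$ works in domains with acute corners. The proof for $N=3$ rests on an identity special to pairs. In fact, Fleming–Viot systems of three or more particles can explode in bounded domains of $\mathbb R^3$ (Lin and Lu, 2026).

## Appendix A. Estimates for the killed walk

Let $\kappa(r)=\lceil r^2/\Delta\rceil$, and fix a disc $O$ with closure in $D$. We regard $S$ as a Brownian motion sampled on the grid, so that $q_k$ dominates the Dirichlet heat kernel. The following standard facts hold for some $r_0=r_0(D)>0$. They follow from the uniform interior and exterior cone conditions, and from positivity of the heat kernel.

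- **(F1)** If $\sqrt\Delta\le r\le r_0$, $x\in D$ and $\rho(x)\le r$, then $\mathbb P_x(S_k\notin D)\ge c(\beta)$ for $\beta\kappa(r)\le k\le\kappa(r)$. Hence the walk survives $k$ steps with clearance at most $r$ with probability at most $(1-c)^{\lfloor k/\kappa(r)\rfloor}$.
- **(F2)** If $r\le r_0$, $\rho(x)\ge\delta r$ and $t\in[r^2,2r^2]$, then with probability at least $c(\delta)$, Brownian motion from $x$ stays in $D$ until time $t$ and then has clearance at least $2r$. Also, $\mathbb P_x(\rho(S_1)\ge R\sqrt\Delta)\ge c(R)$ for all $x\in D$, provided $R\sqrt\Delta\le r_0$.
- **(F3)** For $s\le R$, the set $\{y\in D\cap\mathbb B(x,R):\rho(y)\le s\}$ has area at most $CsR$.
- **(F4)** If $\rho(x),\rho(y)\ge\epsilon$ and $n/7\le k\le n$, then $q_k(x,y)\ge c(\epsilon)$. If $\rho(y)=r$, $z\in\mathbb B(y,r/4)$ and $\beta r^2\le k\Delta\le4r^2$, then $q_k(z,\cdot)\ge c(\beta)r^{-2}$ on $\mathbb B(y,r/2)$.

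Since $D$ is bounded, a walk of between $n/5$ and $n$ steps, or a bridge of $n$ steps between points of $D$, leaves $D$ with probability at least $c$. Splitting a path into thirds and using symmetry gives
$$q_k(x,y)\le\frac{C}{k\Delta}\,\mathbb P_x(\tau>\lfloor k/3\rfloor)\,\mathbb P_y(\tau>\lfloor k/3\rfloor).\tag{1}$$
Put $\varphi(x)=\mathbb P_x(\tau>\lfloor n/3\rfloor)$. The next lemma is a discrete form of intrinsic ultracontractivity, with a proof modelled on Bass and Burdzy (1992).

**Lemma 8.** *For $n\ge n_0$, we have $c\varphi(x)\varphi(y)\le q_n(x,y)\le C\varphi(x)\varphi(y)$.*

*Proof.* The upper bound is (1). Let $\psi(x)=\mathbb P_x(\tau>\lfloor n/3\rfloor,\ S_{\lfloor n/3\rfloor}\in O)$. By (F4), $q_n(x,y)\ge c\psi(x)\psi(y)$, so it suffices to show that $\varphi\le C\psi$.

Let $\bar r=\min(r_0,\sqrt{h/8})$ and $\bar r_j=2^{-j}\bar r$. Let $J$ be the last index with $\bar r_J\ge\sqrt\Delta$. For $j\le J$, let $\sigma_j$ be the first time before $\tau$ with clearance at least $\bar r_j$, and set $\sigma_{J+1}=0$. Put
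$$t_j=\lceil2^{-j}n/48\rceil,\qquad E_j=\{\sigma_j\le t_{j+1}+\dots+t_{J+1}\}.$$
For large $n$, both $\sum_{j=1}^{J+1}t_j$ and $1+\sum_{j=1}^J\kappa(\bar r_j)$ are at most $n/12$. Applying (F2) $j$ times after $\sigma_j$, and then (F4), gives $\psi(x)\ge c^{j+1}\mathbb P_x(E_j)$.

Suppose that $\tau>\lfloor n/3\rfloor$ and $E_0$ fails. Then, for some $j$, the event $E_j$ holds and the walk survives the $t_j$ steps after $\sigma_j$ with clearance below $\bar r_{j-1}$. By (F1), this has conditional probability at most $C\exp(-c2^j)$. Therefore
$$\varphi(x)\le C\psi(x)\sum_{j\ge0}C^{j}\exp(-c2^j)\le C\psi(x).\qquad\square$$

**Lemma 9.** *Let $X\sim\pi$ and $n\ge n_0$. The transition densities of the Markov chain $(X_{jn})_j$ are bounded by $C$. For some $\vartheta<1$ independent of $n$ and $L$, its $m$-step densities $\pi_{j,j+m}$ satisfy*
$$|\pi_{j,j+m}(x,y)/\pi_{j,j+m}(x',y)-1|\le C\vartheta^m .$$

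*Proof.* The weighted kernel of one block lies between $e^{-vh}q_n$ and $q_n$. By Lemma 8, the total weight of the future from $y$ at knot $j<L$ is comparable to a constant multiple of $\varphi(y)$. The transition density into knot $j$ therefore lies between $c\mu_j$ and $C\mu_j$, where $\mu_j\propto\varphi^2$ for $j<L$ and $\mu_L\propto\varphi$. These densities are bounded, because $\varphi\le1$ and $\varphi\ge c$ on $O$. The ratio bound follows by applying Doeblin's contraction to the first $m-1$ steps, and the two-sided bound to the last step. $\square$

## Appendix B. Proof of Proposition 6

Write $\mu=\mathcal U(O)^{\otimes(N-1)}$.

**Step 1: regeneration.** We claim that the law of $X_{jn}^{1:N-1}$ is at least $c\mu$, whatever the reference and the particles at knot $j-1$.

By (R2), we may assume $V_k\equiv0$. With probability at least $\epsilon_0$, some particle reaches clearance $\epsilon_0$ in the first half of the block. By (R3), the following then has probability at least $c$ during the next $\lfloor n/4\rfloor$ steps:

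- this particle moves less than $\epsilon_0/4$;
- every other non-reference particle dies, takes it as parent at its first death, and afterwards moves less than $\epsilon_0/4$.

All non-reference particles now have clearance at least $\epsilon_0/2$, and (F4) proves the claim.

**Step 2: ignoring parts of the reference.** Fix an integer $m\ge1$ and $\epsilon>0$. For $0\le i\le L$, define the window $W_i\subset\{0,\dots,T\}$ by
$$W_i=\begin{cases}\{k:(i-1)n<k<(i+m)n\},&i+m<L,\\ \{k:(i-1)n<k\le T\},&i+m\ge L.\end{cases}$$
Let $\chi_i(x)=\mathbf 1(\rho(x_{(i+m)n})\ge\epsilon)$ in the first case, and $\chi_i=1$ in the second. Let $I\subset\{0,\dots,L\}$ be a residue class modulo $m+2$.

We claim that there is $p_*=p_*(m,\epsilon)\in(0,1)$ such that
$$P(x,\cdot)=\mathbb E\,P_U(x,\cdot),\tag{2}$$
where $U=(U_i)_{i\in I}$ are independent Bernoulli$(p_*)$ variables, and $P_u(x,\cdot)$ does not depend on $x_{W_i}$ when $u_i\chi_i(x)=1$.

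The *segment* of $i$ consists of those blocks $i-1,\dots,i+m$ which exist. It also includes the initial draw if $i\le1$, and the final draw if $i+m\ge L$. The segments of different $i\in I$ do not overlap.

Let $z$ and $z'$ be the non-reference particles at the left and right ends of the segment. Let $b$ be the label selected at the right end. Let $\omega$ be the output on the segment together with the label selected at the left end. In the first and last segments, variables that do not exist are omitted.

The segment interacts with the rest of the algorithm only through these variables. It is thus described by a kernel $\mathcal J_i(\mathrm dz',\mathrm d\omega\mid z,b)$, whose $z'$-marginal does not depend on $b$. We show that, when $\chi_i(x)=1$,
$$\mathcal J_i(\mathrm dz',\mathrm d\omega\mid z,b)\ge p_*\,\mu(\mathrm dz')\,\mathcal R_i(\mathrm d\omega\mid z,z',b),\tag{3}$$
for a probability kernel $\mathcal R_i$ that does not involve $x_{W_i}$.

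Block $i-1$ does not involve $x_{W_i}$. By Step 1, the law of the particles at its end is at least $c\mu$. If $i\le1$, the initial draw has the same property.

Now consider a later block of the segment, starting with all non-reference particles in $O$. Restrict the forward pass to the event that they all survive as their own parents and end in $O$. By (R2) and (F4), the endpoints then have law at least $c\mu$. Let $b'$ be the label selected at the right end of this block.

- If $b'\ge1$, the bridge pass retains its own reference with probability at least $c$. The output is then the forward trajectory of particle $b'$, and the label at the left end is $b'$.
- If $b'=0$ and the endpoint has clearance at least $\epsilon$, then with probability at least $c(\epsilon)$, bridge particle $1$ survives as its own parent and is selected. The label at the left end is then $1$.

In both cases, the joint law of the endpoints and the output dominates $c(\epsilon)\mu$ times the law of a Gaussian bridge conditioned to stay in $D$. This bridge starts at a non-reference particle and ends at the selected endpoint. Along these events, label $0$ can occur only at the right end of the segment. If the segment includes the final draw, that draw gives label $1$ with probability at least $c$. Multiplying over the blocks proves (3).

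When $\chi_i(x)=1$, use $\mu\mathcal R_i$ in place of $\mathcal J_i$ if $U_i=1$, and use $(\mathcal J_i-p_*\mu\mathcal R_i)/(1-p_*)$ if $U_i=0$. When $\chi_i(x)=0$, use $\mathcal J_i$. All these kernels have $z'$-marginals independent of $b$, so each splits into a forward step and a backward step. The law of the output is linear in each segment kernel, and (2) follows.

**Step 3: variance decomposition.** Let $X\sim\pi$, and let $f$ have mean zero and norm one. Put $\mathcal F_j=\sigma(X_{0:jn})$, with $\mathcal F_{-1}$ trivial, and
$$d_j=\mathbb E[f\mid\mathcal F_j]-\mathbb E[f\mid\mathcal F_{j-1}].$$
Choose the class $I$ so that $s^2:=\sum_{i\in I}\|d_i\|^2\ge1/(m+2)$. With $\mathcal G_i=\sigma(X_k:k\notin W_i)$, define
$$e_i=\chi_i(X)\big(d_i-\mathbb E[d_i\mid\mathcal G_i]\big).$$
If $i+m\ge L$, then $e_i=d_i$. Otherwise, the Markov property, Lemma 9 and (F3) give
$$|\mathbb E[d_i\mid\mathcal G_i]|\le C\vartheta^m\,\mathbb E\big[|d_i|\mid\mathcal F_{i-1}\big],\qquad\mathbb E[(1-\chi_i)d_i^2]\le C\epsilon\|d_i\|^2.$$
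Choose $m$, and then $\epsilon$, so that $C(\vartheta^m+\sqrt\epsilon)\le1/(2\sqrt{m+2})$. Then $\|e_i-d_i\|\le(s/2)\|d_i\|$.

Both $e_i$ and $e_i-d_i$ are $\mathcal F_{(i+m)\wedge L}$-measurable and have mean zero given $\mathcal F_{i-1}$. Each of these two families is therefore orthogonal over $i\in I$. Also $\|e_i\|\le\|d_i\|$. Taking $U$ independent of $X$, the variable $g=\sum_{i\in I}U_ie_i$ satisfies
$$\mathbb E[gf(X)]\ge p_*s^2/2,\qquad\mathbb E g^2\le p_*s^2.$$

Draw $\tilde X\sim P_U(X,\cdot)$. For bounded $F$, the variable $U_i\chi_iP_UF(X)$ is measurable with respect to $U$ and $\mathcal G_i$. Hence $\mathbb E[g\mid\tilde X]=0$. Writing $P^*$ for the adjoint, we get
$$\frac{p_*s^2}2\le\mathbb E\big[g\big(f(X)-\mathbb E[f(X)\mid\tilde X]\big)\big]\le\sqrt{p_*}\,s\,\big(1-\|P^*f\|^2\big)^{1/2}.$$
Thus $1-\|P^*f\|^2\ge p_*/(4(m+2))$, and so $\gamma\ge p_*/(8(m+2))$. $\square$

## Appendix C. Proof of Proposition 7

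Throughout this appendix, $V_k\equiv0$ and references are infinite sequences in $D$.

### C.1. Polygons

**Lemma 10.** *Let $D$ be a polygon with smallest angle $\theta$, and let $\alpha=\max(1,180^\circ/\theta)$. If $r\le R\le r_0$ and $\rho(x)\ge r$, Brownian motion from $x$ reaches clearance $R$ before leaving $D$ with probability at least $c(r/R)^\alpha$.*

*Proof.* We may decrease $r_0$ and assume $\rho(x)<R$. Suppose first that $x$ is within distance $R$ of a vertex, placed at the origin, with angle $180^\circ/\alpha'$. A power map sends the sector of radius $2R$ onto the unit half-disc. It sends $x$ to a point $\zeta$ with $|\zeta|\le2^{-1/2}$ and
$$\operatorname{Im}\zeta\ge c\,\frac{\rho(x)}{|x|}\Big(\frac{|x|}R\Big)^{\alpha'}\ge c(r/R)^\alpha.$$
The harmonic measure at $\zeta$ of the middle third of the arc is at least $c\operatorname{Im}\zeta$. The corresponding points of $D$ have clearance at least $cR$.

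If $x$ is farther than $R$ from every vertex, then either $\rho(x)\ge cR$ already, or the same argument applies to a half-disc centred at the nearest boundary point. In all cases, (F2) completes the proof. $\square$

*Proof of case (ii).* We sum a function vanishing on the boundary over the particles, a device also used in non-explosion proofs (cf. Grigorescu and Kang, 2012). Let $\Phi$ be the positive Dirichlet ground state of half the Laplacian, with eigenvalue $-\lambda$, extended by zero. It is continuous and bounded. It is superharmonic in $D$, so Lemma 10 with $\alpha\le2$ gives $\Phi\ge c\rho^2$. Moreover, $\mathbb E_x\Phi(S_1)\ge e^{-\lambda\Delta}\Phi(x)$.

Let $\Sigma_k=\sum_{i\ge1}\Phi(Y_k^i)$, and let $\Gamma_k$ be the part of this sum contributed by particles that died at time $k$. For stopping times $\nu\le n$, optional stopping gives
$$e^{\lambda h}\,\mathbb E\Sigma_\nu\ge\mathbb E\sum_{k=1}^\nu\Gamma_k.$$

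Fix $r_1\le r_0$ with $\kappa(r_1)\le n/4$ for large $n$, and divide time into rounds. A round starting with $\Lambda<r_1$ lasts $\kappa(r)$ steps, where $r=\max(\Lambda,\sqrt\Delta)$. During a round, with probability at least $c$, some particle dies and takes as parent a non-reference particle of clearance at least $r/2$. Indeed:

- if $\Lambda\ge\sqrt\Delta$, the particle of largest clearance can move less than $r/2$ while another one dies, by (F1);
- otherwise, one particle can jump to clearance $\sqrt\Delta$ while another dies, by (F1) and (F2).

The expected sum of the $\Gamma_k$ over the round is therefore at least $cr^2\ge c\Delta\kappa(r)$.

Let $\nu\le n/2$ be the first time between rounds, possibly $0$, at which $\Lambda\ge r_1$ or the time is at least $n/4$. Then $\mathbb E\Sigma_\nu\ge c\Delta\,\mathbb E\nu$. Either $\mathbb P(\Lambda_\nu\ge r_1)\ge1/2$, or $\mathbb E\nu\ge n/8$. In the second case, boundedness of $\Sigma_\nu$ gives $\mathbb P(\Sigma_\nu\ge c)\ge c$. Since $\Phi$ vanishes continuously on $\partial D$, Assumption 5 follows. $\square$

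### C.2. Induction over scales

**Lemma 11.** *Suppose there are integers $K\ge2$, $a\ge1$, $R_*\ge1$ and constants $s>1/(K^2-1)$, $c_*>0$, $r_*>0$ with the following property. Whenever $R_*\sqrt\Delta\le r\le r_*$ and $\kappa:=r^2/\Delta$ is an integer, every reference satisfies (a) or (b):*

*(a) from every state at time $0$, $\Lambda$ reaches $Kr$ by time $aK^2\kappa$ with probability at least $c_*$;*

*(b) from every state with $\Lambda_t\ge r$ at a time $t\le a(K^2-1)\kappa$, $\Lambda$ reaches $Kr$ by time $t+a\kappa$ with probability at least $s$.*

*Then Assumption 5 holds.*

*Proof.* Let $\eta(r)$ be the infimum, over references and initial states, of the probability that $\Lambda$ reaches $r$ within $a\kappa(r)$ steps. In case (b), apply this bound to $K^2-1$ consecutive periods. This gives
$$\eta(Kr)\ge\min\Big\{c_*,\ s\big(1-(1-\eta(r))^{K^2-1}\big)\Big\}.$$
The second expression is increasing in $\eta(r)$, and exceeds $\eta(r)$ when the latter is small and positive. By (F2), $\eta(R_*\sqrt\Delta)\ge c$. Hence $\eta$ is bounded below, uniformly in $n$, on the scales $K^jR_*\sqrt\Delta\le r_*$. Take the largest of these scales that is at most $\sqrt{h/(2a)}$. $\square$

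*Proof of case (iii).* Now $\alpha<2$. Apply Lemma 10 with $R=2Kr$, and require the Brownian motion to move less than $Kr$ until the next grid time. A walk with clearance at least $r$ thus reaches clearance $Kr$ before dying with probability at least $2s:=cK^{-\alpha}$.

Choose $K$ so that $s(K^2-1)>1$. By (F1), for large $a$ the walk has either died or reached clearance $Kr$ within $a\kappa$ steps, except with probability $s$. So (b) holds for every reference. $\square$

### C.3. A pair without a reference

Start two independent walks at $Z_0\in D$, and let them take steps alternately. When one dies, let $Z_1$ be the position of the other, and start two new walks there. Continuing in this way defines a Markov chain $(Z_m)$. We call the run from $Z_m$ *stage $m$*. Alternating the steps makes the identity of Kwaśnicki (2024) exact in discrete time.

**Lemma 12.** *Lebesgue measure on $D$ is invariant for $(Z_m)$.*

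*Proof.* Let $Q$ be the symmetric operator on $L^2(D)$ with kernel $q_1$. Then $\mathbb P_z(\tau=t)=Q^{t-1}(1-Q)\mathbf 1(z)$. When a walk dies at its $t$th step, the other has made $t-1$ or $t$ steps, according to their order. For bounded $f$, it follows that
$$\int\mathbb E_zf(Z_1)\,\mathrm dz=\sum_{t\ge1}\big\langle Q^{t-1}(1-Q)\mathbf 1,(Q^{t-1}+Q^t)f\big\rangle=\sum_{j\ge0}\langle Q^j(1-Q)\mathbf 1,f\rangle=\int f.\quad\square$$

**Lemma 13.** *For every $K\ge2$ there are $s_0\in(0,1)$ and integers $m_1,a_1$ with the following property. Let $\sqrt\Delta\le r\le r_0/(2K)$, let $\rho(y)\in[r,Kr)$, and let $Z_0$ be uniform on $\Omega=\mathbb B(y,\rho(y)/2)$. With probability at least $3/4$, a walk reaches clearance $2Kr$ within $m_1$ stages of total duration at most $a_1\kappa(r)$, and all stages until then start with clearance at least $s_0r$.*

*Proof.* Call reaching clearance $2Kr$ a *success*, and put $\epsilon=1/20$. We use two estimates for a single stage.

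- By (F1), a stage stopped at success has mean duration at most $CK^2\kappa(r)$. By Wald's identity and Doob's inequality, its mean displacement is at most $CKr$.
- By (F2), a stage starting with clearance at least $\beta r$ succeeds with probability at least $c(\beta,K)$. The mean number of such stages up to the first success is thus at most $1/c(\beta,K)$.

Choose $m_0$ so that success precedes the $m_0$th return of $(Z_m)$ to $\Omega$, except with probability $\epsilon$.

By Lemma 12 and the usual cycle inequality for invariant measures, the mean occupation density before the first return to $\Omega$ is at most $1/|\Omega|$. The law at that return is at most $\mathcal U(\Omega)$. The mean occupation density before the $m_0$th return is therefore at most $Cm_0/r^2$.

Let $R\ge2K$. Stop at success, at the $m_0$th return, or when $Z_m$ leaves $\mathbb B(y,Rr)$, whichever comes first. By (F3), the mean number of stages started with clearance below $\beta r$ before stopping is at most $Cm_0\beta R$. The mean total number of stages is therefore at most
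$$1/c(\beta,K)+Cm_0\beta R.\tag{4}$$
Leaving $\mathbb B(y,Rr)$ requires a total displacement of at least $Rr/2$. By Markov's inequality, it has probability at most
$$CK\Big(\frac1{c(\beta,K)R}+m_0\beta\Big).$$
Choose $\beta$ small, and then $R$ large, so that this is at most $\epsilon$. Next choose $s_0$ with $Cm_0s_0R\le\epsilon$, which controls the stages starting below $s_0r$. Finally, (4) and Markov's inequality give $m_1$ and $a_1$, each with failure probability at most $\epsilon$. The five failure probabilities sum to at most $1/4$. $\square$

### C.4. Three particles

We verify the hypothesis of Lemma 11. By (R3), resampling can be implemented by tossing a coin at each death, with probability $1/3$ of heads. On heads, the dead particle moves to the other non-reference particle if that one is alive. In all other cases it moves to the reference.

**Bringing the particles together.** Suppose that $\Lambda_t=\varrho\in[r,Kr)$, attained by particle $1$ at $y$, and that $2Kr\le r_0$. By (F1), with probability at least $c$, particle $2$ dies within $\kappa(\varrho)$ steps and tosses heads, while particle $1$ stays in $\mathbb B(y,\varrho/4)$.

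With probability at least $c$, its next death occurs between $\kappa(\varrho)$ and $2\kappa(\varrho)$ steps later, again with heads. By (F4), the law of particle $1$ at that time, restricted to survival, dominates $c\,\mathcal U(\mathbb B(y,\varrho/2))$.

After an auxiliary randomisation, we obtain an event of probability $c_0>0$ on which both particles are at a common point with law $\mathcal U(\mathbb B(y,\varrho/2))$, by time $t+3K^2\kappa$. The constant $c_0$ does not depend on $K$.

**Choice of constants.** Set $s=c_0/2$, choose $K$ with $s(K^2-1)>1$, and let $r_*=r_0/(2K)$. Take $s_0,m_1,a_1$ from Lemma 13, and put
$$a'=3K^2+a_1+2m_1,\qquad a=a'+K^2+1,\qquad H=(aK^2-K^2-1)\kappa,\qquad\epsilon_1=\frac1{16m_1}.$$
For $R_*$ large enough, we can choose $\epsilon_2\le s_0/4$, then $w=\lceil\omega\kappa\rceil\le\kappa$, and then $\zeta\in(0,1)$, so that the following hold. The constants $\epsilon_2,\omega,\zeta$ do not depend on $r$ or $\Delta$.

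- **(C1)** Two walks from $z$ can be coupled with two walks from $z'$, where $|z-z'|\le\epsilon_2r$, so that with probability at least $1-\epsilon_1$ both pairs coalesce at least one step before any of the four leaves $\mathbb B(z,s_0r/2)$.
- **(C2)** A walk stays within $\epsilon_2r$ of its starting point for $w+1$ steps with probability at least $1-\epsilon_1$.
- **(C3)** If $\rho(z)\ge s_0r/2$ and $E\subset\mathbb Z$ has at most $\zeta\kappa$ points, then $\mathbb P_z(\tau\in E)\le\epsilon_1/2$.

Reflection coupling of the underlying Brownian motions gives (C1), and Doob's inequality gives (C2).

For (C3), let $k_0=\lceil\epsilon\kappa\rceil$ and $j_0=\lceil\epsilon k_0\rceil$, with $\epsilon$ small. For $0\le j<j_0$, the laws of $S_{k_0}$ and $S_{k_0+j}$ are within $C\epsilon$ in total variation. Also $\mathbb P_z(\tau\le2k_0)\le C\epsilon/s_0^2$. The laws of $\tau$ and $\tau-j$ are thus within $C\epsilon/s_0^2$. Averaging over $j$ gives
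$$\mathbb P_z(\tau\in E)\le C\epsilon/s_0^2+|E|/j_0\le C\epsilon/s_0^2+\zeta/\epsilon^2 .$$
Choose $\epsilon$ and then $\zeta$ small.

**The two alternatives.** Consider a walk started from $x_k$ at time $k$. At each death it is stopped with probability $1/3$, and otherwise restarts from the current position of the reference. This is how a particle placed at $x_k$ moves until it first tosses heads.

Call $k$ *slow* if this walk is not stopped within $w$ steps with probability greater than $\epsilon_1$. Let $E$ be the set of slow times in $[1,H]$. This set depends only on the reference.

**If $|E|<\zeta\kappa$, then (b) holds.** We may assume $\Lambda_t<Kr$. Condition on the event of probability $c_0$ above, and start the chain $(Z_m)$ at the common point. We couple it with the particles stage by stage.

Suppose that $\rho(Z_m)\ge s_0r$ and that the particles are together, within $\epsilon_2r$ of $Z_m$. Couple their walks with those of stage $m$ by (C1). If the coupling works and the stage reaches clearance $2Kr$, then $\Lambda$ reaches $Kr$. Otherwise the first death occurs after the same number of steps in both systems.

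By (C3), the time of this death lies outside $E$, except with probability $\epsilon_1$. If that time is not slow, the dead particle tosses heads within $w$ steps, except with probability $\epsilon_1$. By (C2), the other particle meanwhile stays within $\epsilon_2r$ of $Z_{m+1}$, except with probability $\epsilon_1$. If $\rho(Z_{m+1})\ge s_0r$, this particle is alive, and so the two are together again, within $\epsilon_2r$ of $Z_{m+1}$.

Each stage therefore breaks the coupling with probability at most $4\epsilon_1$. On the event of Lemma 13, all times involved are at most $t+a'\kappa\le H$. Hence $\Lambda$ reaches $Kr$ by time $t+a\kappa$ with probability at least
$$c_0(3/4-4m_1\epsilon_1)=s.$$

**If $|E|\ge\zeta\kappa$, then (a) holds.** We use the rising sun argument of F. Riesz. Let $\beta=\zeta/(2aK^2)$, and let $t_0$ minimise $|E\cap[1,t]|-\beta t$ over $0\le t\le H$. Then
$$H-t_0\ge\zeta\kappa/2,\qquad|E\cap(t_0,t_0+k]|\ge\beta k\quad\text{for }1\le k\le H-t_0.\tag{5}$$
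Let $y=Y^1_{t_0}$ and $\varrho=\rho(y)$. If $\varrho^2\ge\zeta r^2/4$, then (F2) gives (a) directly. Otherwise $k:=\kappa(\varrho)\le H-t_0$, for $R_*$ large. We claim that the next death of particle $1$ occurs in $E$ with probability at least $c(\beta)$.

If $k\le8/\beta$, this follows from (F1), because $t_0+1\in E$ by (5).

If $k>8/\beta$, then (5) gives at least $\beta k/2$ integers $i\in(\beta k/2,k]$ with $t_0+i\in E$. Let $\nu=\mathcal U(\mathbb B(y,\varrho/2))$ and $j_0=\lfloor\beta k/4\rfloor$. For such $i$ and $1\le j\le j_0$, (F4) gives $q_{i-j}(y,\cdot)\ge c(\beta)\nu$. Hence $\mathbb P_y(\tau=i)\ge c(\beta)\mathbb P_\nu(\tau=j)$. Averaging over $j$ and using (F1), we get
$$\mathbb P_y(\tau=i)\ge c(\beta)\,\mathbb P_\nu(\tau\le j_0)/j_0\ge c(\beta)/k.$$
Summing over $i$ proves the claim.

At this death, the particle moves to the reference with probability at least $2/3$. Since the time is slow, it then tosses no heads for $w$ steps with probability greater than $\epsilon_1$. By (F1), the probability of doing so while keeping clearance below $\delta r$ is at most $(1-c)^{\lfloor w/\kappa(\delta r)\rfloor}$. This is at most $\epsilon_1/2$ for small $\delta$ and large $R_*$.

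The particle therefore reaches clearance $\delta r$ within $w$ steps with probability at least $\epsilon_1/2$. By (F2), it then reaches clearance $Kr$ within $K^2\kappa$ further steps with probability at least $c(\delta,K)$. Since $H+w+K^2\kappa\le aK^2\kappa$, this proves (a), and completes case (i). $\square$

## Appendix D. Slow mixing with two particles

When $N=2$, the history of the non-reference particle in either pass splits into *lives*. The first life starts with the pass. A new life starts at time $k$ whenever the parent chosen at that time is the reference. A life follows an independent walk or bridge, and ends at the latest when it leaves $D$. By (R2), a forward life that is in $D$ continues at each step with probability at least $e^{-3v\Delta}$.

The output of a bridge pass is an initial part of its reference followed by a single life, where either part may be empty. By (1), a bridge across a block from $z\in D$ to $y\in D$ stays in $D$ with probability
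$$q_n(z,y)/p_n(z,y)\le C\varphi(z)\varphi(y).\tag{6}$$

Suppose that $D$ coincides in $\mathbb B(0,r_0)$ with a wedge $\mathsf C$ of angle $\theta\le90^\circ$, and put $\alpha=180^\circ/\theta\ge2$. Fix a closed disc in $\mathsf C$, and let $\mathsf B$ be its image under scaling by $\sqrt\Delta$.

**Lemma 14.** *For each $R$ and all large $n$:*

*(i) $\mathbb P_x(\tau>k)\le C(R)k^{-\alpha/2}$ for $x\in D$ with $|x|\le R\sqrt\Delta$, and $1\le k\le n$;*

*(ii) $\mathbb P_x(\tau>k)\ge ck^{-\alpha/2}$ for $x\in\mathsf B$ and $1\le k\le\sqrt n$.*

*Proof.* For a standard Gaussian walk started at a fixed point of $\mathsf C$, the exit time from $\mathsf C$ has tail asymptotic to a positive multiple of $k^{-\alpha/2}$ (Denisov and Wachtel, 2015, Theorem 1). Adding a vector of $\mathsf C$ to the starting point can only delay the exit. Scaling therefore gives both bounds, with the stated uniformity, for the exit time $\tau_{\mathsf C}$.

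The walk leaves $\mathbb B(0,r_0)$ within $\sqrt n$ steps with probability at most $Ce^{-c\sqrt n}$. This proves (ii).

For (i), we must also bound the probability of leaving $\mathbb B(0,r_0)$ by time $\tau_{\mathsf C}\wedge n$. Let $I=\lceil\log_2n\rceil$. Let $\xi_i$ be the maximal displacement accumulated during the steps in $(2^{i-1},2^i]$. On the event in question, there is $0\le i\le I$ such that $\tau_{\mathsf C}>2^{i-1}$ and $\xi_i\ge c2^{-(I-i)/4}$. These two conditions are independent, so the probability is at most
$$C(R)\sum_{i\le I}2^{-i\alpha/2}\exp(-c2^{(I-i)/2})\le C(R)n^{-\alpha/2}.\qquad\square$$

*Proof of Theorem 2.* For the lower bound, require the first forward life to last until $T$, to be selected, and to be retained in every bridge pass. The normalising constant of $\pi$ is at least $e^{-CL}$ by (F4), so $P(x,\cdot)\ge e^{-CL}\pi$. Hence $\gamma\ge e^{-CL}$.

For the upper bound, we may assume $L\ge2$. Fix $m\ge3$ and let $\ell=(L-1)n$. Remove from $\{0,\dots,\ell\}$ the stretches $jn-m<k<jn$, for $1\le j\le L-1$, and call the remaining set $I_m$. Define
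$$\mathcal T=\{x:x_k\in\mathsf B\text{ for all }k\in I_m\}.$$
Then $\pi(\mathcal T)>0$, and $\pi(\mathcal T)\to0$ as $n\to\infty$ by Lemma 9. Testing $P$ on $\mathbf 1_{\mathcal T}-\pi(\mathcal T)$ gives, for $X\sim\pi$,
$$\gamma\le\frac{\mathbb P(\tilde X\notin\mathcal T\mid X\in\mathcal T)}{1-\pi(\mathcal T)}.\tag{7}$$

Under $\pi(\cdot\mid\mathcal T)$, each removed stretch has density at most $C(m)$ relative to a Gaussian bridge of $m$ steps between points of $\mathsf B$. Given $\epsilon>0$, there is thus $R$, independent of $n$, such that $|X_k|\le R\sqrt\Delta$ for all $k\le\ell$ with conditional probability at least $1-\epsilon$. Fix a reference $x\in\mathcal T$ with this property. The $o(1)$ terms below refer to $n\to\infty$ and are uniform in such $x$.

*The forward particle is trapped.* Let $b_k$ be the probability that a life starts at time $k$. At most one life is in progress at each time $t<T$, so Lemma 14(ii) gives
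$$\sum_{k\in I_m}b_k\,(t-k)^{-\alpha/2}\,\mathbf 1(1\le t-k\le\sqrt n)\le C.$$
Summing over $t$ bounds $\sum_{k\in I_m}b_k$. By Lemma 14(i), the mean number of lives that start from the reference by time $\ell$ and last $\lfloor n/3\rfloor$ steps is at most
$$\frac{CLn^{1-\alpha/2}}{\sum_{1\le i\le\sqrt n}i^{-\alpha/2}}+C(R)Lm\,n^{-\alpha/2}=o(1).$$
At a right angle, the first term is of order $L/\log n$.

The first life lasts until time $\ell$ with probability at most $Ce^{-cL}$. Given the past, the life containing $X^1_\ell$ lasts $\lfloor n/3\rfloor$ further steps with probability at least $c\varphi(X_\ell^1)$. Consequently
$$\mathbb E\varphi(X_\ell^1)\le Ce^{-cL}+o(1).$$

*The last block.* The event $B_{L-1}=1$ requires that either the forward life or the bridge from $X^1_\ell$ survive the block. By (6), its probability is at most $C\,\mathbb E\varphi(X_\ell^1)$.

*The other blocks.* Suppose that $B_j=0$, where $1\le j\le L-1$. The reference of the bridge pass in block $j$ is then $x$. Its first life survives with probability at most $C\varphi(x_{jn})=o(1)$.

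Any other life can change a coordinate in $I_m$ only if it starts at a time $jn-t$ with $t>m$, and survives to the end of the block. Both endpoints of this bridge lie in $\mathsf B$, so $p_t\ge c/(t\Delta)$ between them. By (1) and Lemma 14(i), it survives with probability at most $Ct^{-\alpha}\le Ct^{-2}$.

Thus, except with probability $C/m+o(1)$, we have $B_{j-1}=0$ and the output agrees with $x$ on the part of $I_m$ in this block. Summing over the blocks in (7) gives
$$\limsup_{n\to\infty}\gamma\le Ce^{-cL}+CL/m+\epsilon.$$
Let $\epsilon\to0$ and $m\to\infty$. $\square$

*Proof of Theorem 3.* Start from a path $x$ with $\rho(x_{jn})\le\sqrt\Delta$ at every knot. The complement of $D$ contains a disc of radius $c\sqrt\Delta$ within distance $C\sqrt\Delta$ of each $x_{jn}$. The planar walk is recurrent, so $\max_j\varphi(x_{jn})\to0$.

Let $F_i$ be the number of initial knots $0,1,\dots$ whose labels have been $0$ in all of the first $i$ iterations, with $F_0=L+1$. These knots still carry their original values. If such a knot $j\ge1$ receives label $0$, then by (6) knot $j-1$ also receives label $0$, except with probability $o(1)$. Outside an event of probability $o(1)$, the decrease $F_i-F_{i+1}$ in each of the first $t$ iterations is therefore the length of the run of labels $1$ ending at knot $F_i-1$.

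In each block, whatever the reference and the past, the forward particle is reborn from the reference with probability at least $c$. If this happens in block $j$, the reference of the bridge pass starts at label $0$. Then $B_{j-1}=1$ requires a bridge to survive the whole block, which has probability at most $1-c$. Conditioning first on the forward pass, we see that $k+1$ given consecutive labels all equal $1$ with probability at most $(1-c^2)^k$.

The runs thus have mean length at most $C$, and
$$\mathbb P(F_t=0)\le Ct/(L+1)+o(1).$$
On $\{F_t>0\}$, the initial point of the path still equals $x_0$, which is an event of $\pi$-probability zero. Taking $t\le L/(4C)$ completes the proof. $\square$
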